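# Worst-case error of voting in ensemble LDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a vote among linear discriminant analysis (LDA) classifiers is studied when the standardized regression errors of the modified Cholesky decomposition are independent with a common symmetric law $F$. Each base classifier is assumed to have error at most $\theta<1/2$ in both classes. For dense classifiers, whose largest standardized coefficient tends to zero, the worst error over all monotone voting rules that treat the classes alike is shown to be exactly $\Phi(\Phi^{-1}(\theta)/\sqrt{C_F})$, where $C_F$ is the Poincaré constant of $F$. This exceeds $\theta$ for every non-normal $F$. For weighted voting among dense classifiers with $C_F<\infty$, the worst error is exactly $\theta$, with no restriction on the weights or the number of classifiers. Without density, every non-normal $F$ admits three classifiers whose majority is worse than each of them.

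**Keywords:** Ensemble learning; High-dimensional; Poincaré constant; Weighted voting

## 1. Introduction

We consider binary classification by an ensemble of linear discriminant analysis (LDA) rules. Gao et al. (2023) estimated the precision matrix by the modified Cholesky decomposition (MCD) under many variable orderings, and combined the resulting rules by weighted voting. Their theorem concerns a single base classifier under normality. For the ensemble, their formula (11) bounds the error by the weighted average of the base errors. However, that formula is derived for the squared loss of the unrounded average, and we show that their vote can violate it by a factor approaching two. A weaker guarantee may survive: if all base classifiers have error at most $\theta$, then so does the vote. Earlier results bearing on this guarantee fall into two groups.

The results in the first group allow arbitrary classifiers. Markov's inequality bounds the error of a weighted vote by $2\theta$, and the factor two is sharp. Breiman (2001), Germain et al. (2015) and Masegosa et al. (2020) obtained better bounds when the classifiers disagree often enough. Theisen et al. (2023) removed the factor two under a competence assumption on the distribution of the erring weight. These improvements all require information on how the classifiers behave jointly.

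The results in the second group use linearity. For normal data the guarantee follows directly from the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978), and we do not claim that case as new. For other data, one may try a normal approximation of dense linear scores. Such approximations are available for intersections of half-spaces (Harsha et al., 2012; Chernozhukov et al., 2017) and for more general functions of half-spaces (Gopalan et al., 2010). Their error bounds grow with the number of half-spaces, whereas the MCD offers as many as $p!$ classifiers for $p$ variables.

We determine how far the guarantee extends when the standardized MCD errors are independent with a common symmetric law $F$. First, we construct ensembles of dense classifiers that violate it for every non-normal $F$, although any fixed number of their scores is asymptotically normal. The construction attains the exact worst case over voting rules, which is governed by the Poincaré constant of $F$. Second, when that constant is finite, weighted voting among dense classifiers keeps the guarantee asymptotically, uniformly in the number of classifiers. Third, without density, even a majority of three violates it unless $F$ is normal.

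The model is described in Section 2 and the theorems are stated in Section 3. Section 4 gives examples, Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Method

### 2.1. Model and base classifiers

Let the classes $y=0,1$ have means $\mu_0,\mu_1\in\mathbb R^p$ and a common covariance matrix $\Sigma$. The MCD (Pourahmadi, 1999) writes $\Sigma^{-1}=T^{\mathrm T}D^{-1}T$, with $T$ unit lower triangular and $D$ diagonal. An observation from class $y$ is then

$$X=\mu_y+L\epsilon,\qquad L=T^{-1}D^{1/2},$$

where $\epsilon$ holds the standardized regression errors. We take its coordinates to be independent with a symmetric law $F$ of variance one. Gao et al. (2023) treated $F=N(0,1)$.

Given the training data, the base classifiers have the form

$$h_t(x)=\mathbb I\{\gamma_t+\beta_t^{\mathrm T}x<0\},\qquad \beta_t\ne0,\quad t=1,\dots,M.$$

For LDA, $\beta_t$ is a positive definite matrix times the estimated mean difference. Put $u_t=L^{\mathrm T}\beta_t/\|L^{\mathrm T}\beta_t\|_2$. There are numbers $m_{t0}$ and $m_{t1}$, called the margins, such that $h_t$ errs in class 0 when $-u_t^{\mathrm T}\epsilon>m_{t0}$ and in class 1 when $u_t^{\mathrm T}\epsilon\ge m_{t1}$. Let $\theta_t$ be the larger of these two error probabilities. For any classifier $H$, let $R(H)$ be the average of its two error probabilities.

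### 2.2. Voting rules

A *voting rule* is a nondecreasing map $G:\{0,1\}^M\to\{0,1\}$ with $G(\mathbf 1-z)=1-G(z)$. These are exactly the rules obtained by repeatedly taking majorities of three (Post, 1941). Call a set of classifiers winning if $G$ equals one at its indicator vector. The ensemble $H=G(h_1,\dots,h_M)$ errs exactly when the erring classifiers form a winning set. Define

$$f(x)=\max_{S\text{ winning}}\ \min_{t\in S}u_t^{\mathrm T}x. \tag{1}$$

Then $f(x)\ge s$ if and only if $\{t:u_t^{\mathrm T}x\ge s\}$ is winning. The function $f$ is 1-Lipschitz. It is also odd, because exactly one of a set and its complement is winning. If all margins are at least $s$, the symmetry of $F$ gives

$$R(H)\le P\{f(\epsilon)\ge s\}. \tag{2}$$

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. For normal $F$, Gaussian isoperimetry says that a 1-Lipschitz function exceeds its median by $s>0$ or more with probability at most $\Phi(-s)$. Since $f(\epsilon)$ has median zero, (2) yields $R(H)\le\max_t\theta_t$ whenever this maximum is below $1/2$.

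### 2.3. Weighted voting

Given positive weights $w_t$ summing to one, weighted voting predicts class 1 if $\sum_tw_th_t(x)>1/2$, and class 0 otherwise. If no set has weight exactly $1/2$, this is a voting rule, and $f$ is the weighted median of the scores $u_t^{\mathrm T}x$.

Ties reduce to this case. Suppose that all margins are at least $s$, and put $V=\sum_tw_t\mathbb I\{u_t^{\mathrm T}\epsilon\ge s\}$. Then

$$R(H)\le P(V>\tfrac12)+\tfrac12P(V=\tfrac12)=\sum_tw_tP\{f_t(\epsilon)\ge s\}, \tag{3}$$

where $f_t$ is the weighted median for the tie-free weights obtained by slightly increasing $w_t$ and renormalizing.

## 3. Theoretical properties

Fix $0<\theta<1/2$. We work under the following conditions.

(C1) The coordinates of $\epsilon$ are independent with a symmetric law $F$ of variance one.

(C2) Every base classifier has $\theta_t\le\theta$.

(C3) Every base classifier has $\|u_t\|_\infty\le\kappa$.

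For small $\kappa$, condition (C3) says that the classifiers are dense, in that no single regression error dominates a score. Nothing is assumed about the correlations between the scores.

**Definition 1.** For fixed $F$, consider all $p$, $M$, means, covariance matrices and base classifiers satisfying (C1)–(C3).

(i) $\Psi(\theta,\kappa)$ is the supremum of $R(H)$ over these choices and all voting rules, and $\Psi(\theta)=\lim_{\kappa\downarrow0}\Psi(\theta,\kappa)$.

(ii) $\Psi_w(\theta,\kappa)$ and $\Psi_w(\theta)$ are defined in the same way for weighted voting.

Both limits exist by monotonicity. The Poincaré constant $C_F$ is the least $C$ such that

$$\operatorname{Var}g(\epsilon_1)\le C\,E g'(\epsilon_1)^2$$

for all $g$ with a bounded continuous derivative. We set $C_F=\infty$ if there is no such $C$. Always $C_F\ge1$, with equality exactly for the normal law (Borovkov and Utev, 1984). The constant is finite for every log-concave law (Bobkov, 1999).

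**Theorem 1.** *Under (C1),*

$$\Psi(\theta)=\Phi\left(\frac{\Phi^{-1}(\theta)}{\sqrt{C_F}}\right),$$

*where the right side is $1/2$ if $C_F=\infty$. In particular, $\Psi(\theta)=\theta$ if and only if $F$ is normal.*

**Theorem 2.** *Under (C1), if $C_F<\infty$, then $\Psi_w(\theta)=\theta$.*

**Theorem 3.** *Assume (C1), and do not impose (C3).*

(i) *If $F$ is not normal, there are three base classifiers with $\max_t\theta_t<1/2$ whose simple majority satisfies $R(H)>\max_t\theta_t$.*

(ii) *If $F$ is uniform on $\{-1,1\}$, there are simple majorities for which $R(H)/\max_t\theta_t$ is arbitrarily close to two.*

All the lower bounds use $\Sigma=\mathbf I$ and LDA rules built from the true means and positive definite matrices.

Theorem 1 rules out a normal approximation that holds uniformly over voting rules. Theorem 2 shows that weighted voting nevertheless inherits the normal guarantee. Explicitly, for each $\zeta>0$ there is a $\kappa$, depending only on $F$, $\theta$ and $\zeta$, for which (C1)–(C3) imply $R(H)\le\theta+\zeta$. This applies conditionally on the training data, so it covers the data-dependent weights of Gao et al. (2023) and any number of orderings. Theorem 3 shows that density is needed.

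## 4. Examples

Table 1 evaluates Theorem 1 for several standardized laws. The constants are classical; see Bobkov and Ledoux (1997) for the Laplace law and Barthe et al. (2013) for the logistic law. In the first three rows, Theorem 2 gives $\Psi_w(\theta)=\theta$.

**Table 1.** The worst-case error $\Psi(\theta)$ in percent.

| $F$ | $C_F$ | $\theta=0.1\%$ | $\theta=1\%$ | $\theta=5\%$ |
|---|---|---|---|---|
| Normal | $1$ | 0.10 | 1.00 | 5.00 |
| Uniform or logistic | $12/\pi^2$ | 0.25 | 1.74 | 6.79 |
| Laplace | $2$ | 1.44 | 5.00 | 12.24 |
| Two-point, or Student with finite variance | $\infty$ | 50 | 50 | 50 |

We next show that the largest base error cannot be replaced by the weighted average, even for normal data and Algorithm 1 of Gao et al. (2023). That algorithm draws $M$ uniformly random orderings. Under each, it regresses the $j$th variable on its predecessors with Lasso penalty $\lambda_j$. Its weights are proportional to $e^{-E_t}$, where $E_t$ is the training error.

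Let $\Sigma$ be the identity except that $\Sigma_{12}=\Sigma_{21}=\rho\in(0,1)$, and let $\mu_0-\mu_1=(2,0,\dots,0)^{\mathrm T}$. Use equal class sizes and center within classes. For $j\le q$, take $\lambda_j$ so large that the fitted coefficients vanish, and for $j>q$ take $\lambda_j=0$. Their formula (11), unlike their theorem, does not restrict the tuning.

Let the sample size tend to infinity. If variables 1 and 2 both occupy the first $q$ positions, the precision estimate tends to $\mathbf I$ and the error tends to $a=\Phi(-1)$. Otherwise the estimate tends to $\Sigma^{-1}$ and the error tends to $b=\Phi(-1/\sqrt{1-\rho^2})$. Letting $M\to\infty$ next, the first kind of ordering receives total weight

$$\omega=\frac{\pi e^{-a}}{\pi e^{-a}+(1-\pi)e^{-b}},\qquad \pi=\frac{q(q-1)}{p(p-1)}.$$

Choose $p$ and $q$ so that $\omega$ is slightly above $1/2$. The vote then has limiting error $a$, while the weighted average of the errors is $\omega a+(1-\omega)b$. Their ratio approaches two as $\rho\to1$ and $\omega\downarrow1/2$. By Markov's inequality no larger ratio is possible.

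## 5. Discussion

For dense classifiers and a non-normal law with $C_F<\infty$, the choice of aggregation rule matters. One round of weighted voting asymptotically preserves the accuracy of the base classifiers. Repeated voting can lose a factor $\sqrt{C_F}$ in the margin, and no more.

The constructions for Theorems 1 and 3 are not claimed to arise from Lasso regressions. They limit what can be deduced from the accuracy of the base classifiers alone. The construction for Theorem 1 also uses a very large number of classifiers. Theorem 2 provides no explicit rate in $\kappa$, and we have not determined $\Psi_w$ when $C_F=\infty$.

## Appendix A

Put $m=-\Phi^{-1}(\theta)>0$. The letter $K$ denotes constants that do not depend on $p$, $M$ or $\kappa$.

We repeatedly use the following normal approximation. Consider a fixed number of forms $v^{\mathrm T}\epsilon$ with $\|v\|_2\le1$ and $\|v\|_\infty\le K\kappa$. By Lindeberg's theorem, as $\kappa\to0$ they have a joint normal limit along every sequence on which their Gram matrix converges. Gram matrices range over a compact set. We may therefore replace $\epsilon$ by a standard normal vector, at a uniform cost $o(1)$, in the expectation of a bounded function of the forms and their Gram matrix. The function must be continuous except where a form of unit length takes one of finitely many given values.

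In particular, for fixed $s<m$, conditions (C2) and (C3) force all margins to exceed $s$ once $\kappa$ is small.

### A.1. Proof of Theorem 1

We need three lemmas. The first turns half-spaces into LDA rules.

**Lemma 1.** *Let $v_1,\dots,v_M\in\mathbb R^q$ be nonzero, let $c_1,\dots,c_M>0$, and let $G$ be a voting rule. There is a sequence of LDA ensembles using $G$, with $\Sigma=\mathbf I$, such that eventually $\|u_t\|_\infty\le\|v_t\|_\infty/\|v_t\|_2$, and*

$$\limsup\theta_t\le P(v_t^{\mathrm T}\epsilon\ge c_t),\qquad \liminf R(H)\ge P\big(\{t:v_t^{\mathrm T}\epsilon>c_t\}\text{ is winning}\big).$$

**Proof.** Add $r$ coordinates, and take $\mu_0=-\mu_1=(\mathbf 0_q,\mathbf 1_r)$, $\gamma_t=0$ and $\beta_t=(v_t,c_t\mathbf 1_r/r)$. With $\delta=\mu_0-\mu_1$, we have $\beta_t^{\mathrm T}\delta>0$. Hence

$$\frac{\beta_t\beta_t^{\mathrm T}}{\beta_t^{\mathrm T}\delta}+\mathbf I-\frac{\delta\delta^{\mathrm T}}{\delta^{\mathrm T}\delta}$$

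is positive definite and maps $\delta$ to $\beta_t$, so $h_t$ is an LDA rule.

In class 1 it errs when $v_t^{\mathrm T}\epsilon\ge c_t(1-\bar\epsilon)$, where $\bar\epsilon$ is the mean of the added errors. In class 0 the same holds with strict inequality, after all errors change sign. Finally, $\bar\epsilon\to0$ in probability as $r\to\infty$. □

The second lemma is the main construction. Gozlan et al. (2015) applied the central limit theorem to nonlinear additive statistics to derive Poincaré inequalities from concentration. We borrow that idea. The additional task here is to place every two points of a level set in one dense half-space of small probability.

**Lemma 2.** *Let $\kappa,s>0$ and $0<c<C_F$. For all large $q$ there is a compact set $A\subset\mathbb R^q$ with $P(\epsilon\in A)\ge\Phi(-s/\sqrt c)$ and the following property. For any $x,y\in A$, some unit vector $u$ satisfies $\|u\|_\infty\le\kappa$, $u^{\mathrm T}x\ge s$ and $u^{\mathrm T}y\ge s$.*

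**Proof.** *Step 1: the set.* Since $c<C_F$, some $g$ with a bounded continuous derivative and $g(0)=0$ satisfies $Eg^2-cEg'^2>0$. By symmetry of $F$, this difference is the average of its values at the two odd functions that agree with $g$ on one half-line. We may thus take $g$ odd. Convolve it with a narrow normal density, add a small multiple of $x$ if necessary, and rescale. This gives a smooth odd $\psi$, with $\psi'$ and $\psi''$ bounded, such that $E\psi'^2=1$ and $E\psi^2>c$.

Choose $s'>s$ with $s'/\sqrt{E\psi^2}<s/\sqrt c$. Put $S(x)=q^{-1/2}\sum_i\psi(x_i)$. Let $A$ consist of the points with $S(x)\ge s'$ and

$$\|\nabla S(x)\|_2\le1+q^{-1/4},\quad |x^{\mathrm T}\nabla S(x)|\le q^{1/8},\quad \big|\|x\|_1-qE|\epsilon_1|\big|\le q^{5/8},\quad \|x\|_2\le2\sqrt q. \tag{4}$$

The function $x\psi'(x)$ is odd, so it has mean zero. Chebyshev's inequality and the law of large numbers show that $\epsilon$ satisfies (4) with probability tending to one. By the central limit theorem,

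$$P(\epsilon\in A)\to\Phi\big(-s'/\sqrt{E\psi^2}\big)>\Phi(-s/\sqrt c).$$

*Step 2: segments stay away from the origin.* Let $\mathcal U=\{u:\|u\|_2\le1,\ \|u\|_\infty\le\kappa\}$. Its support function is the norm

$$\|z\|_*=\max_{u\in\mathcal U}u^{\mathrm T}z=\min_{z=z'+z''}\big(\|z'\|_2+\kappa\|z''\|_1\big).$$

We claim that, for large $q$, every point $z$ on a segment joining $x,y\in A$ has $\|z\|_*\ge s$. Suppose that $\|z\|_*<s$. After exchanging $x$ and $y$ if necessary, write $z=(\lambda x+y)/(1+\lambda)$ with $0\le\lambda\le1$. The bounds below are uniform in $x$, $y$ and $\lambda$.

For large $q$, all vectors with entries $\pm q^{-1/2}$ belong to $\mathcal U$, so $\|z\|_1\le s\sqrt q$. Thus $\|y\|_1\le\lambda\|x\|_1+2s\sqrt q$, and (4) gives $1-\lambda=O(q^{-3/8})$. It follows that

$$d=x+y=(1-\lambda)x+(1+\lambda)z$$

splits as $d'+d''$, with $\|d'\|_2=O(q^{1/8})$ and $\|d''\|_1=O(1)$. As $S$ is odd, Taylor's formula gives

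$$2s'\le S(x)-S(x-d)=d^{\mathrm T}\nabla S(x)+O\big(q^{-1/2}(\|d'\|_2^2+\|d''\|_1)\big).$$

For large $q$ we have $\nabla S(x)/(1+q^{-1/4})\in\mathcal U$. Consequently

$$d^{\mathrm T}\nabla S(x)\le(1-\lambda)q^{1/8}+2(1+q^{-1/4})s.$$

Together these give $2s'\le2s+O(q^{-1/4})$, a contradiction.

*Step 3: the vector.* By Step 2 and the minimax theorem, the compact convex set $\{u\in\mathcal U:u^{\mathrm T}x\ge s,\ u^{\mathrm T}y\ge s\}$ is nonempty. Let $u$ be an extreme point. If $\|u\|_2<1$ and $q>\kappa^{-2}+3$, then three coordinates satisfy $|u_i|<\kappa$. Some nonzero vector supported on them is orthogonal to $x$ and $y$. We could move $u$ both ways along that vector, contrary to extremality. Hence $\|u\|_2=1$. □

The third lemma supplies the upper bounds in Theorems 1 and 2. Its proof combines the functional inequality and induction of Bobkov (1997) with an observation of Bobkov and Ledoux (1997): a Poincaré inequality yields stronger inequalities for functions with small partial derivatives.

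**Lemma 3.** *Suppose $C_F<\infty$. Fix an integer $k\ge0$ and numbers $\alpha\ge0$ and $\eta,s>0$. Let $Q$ be a $k\times p$ matrix with operator norm at most one and entries at most $\kappa$ in absolute value. Let $\Gamma(y,x)$ be an odd function on $\mathbb R^k\times\mathbb R^p$ that is $\alpha$-Lipschitz in $y$, $\eta$-Lipschitz in $x$, and $\kappa$-Lipschitz in each $x_i$. Then, as $\kappa\to0$, uniformly in $p$, $Q$ and $\Gamma$,*

$$P\{\Gamma(Q\epsilon,\epsilon)\ge s\}\le\Phi\left(-\frac{s}{\alpha+\eta\sqrt{C_F}}\right)+o(1).$$

**Proof.** *Step 1: a functional inequality.* Let $I=\phi\circ\Phi^{-1}$, so that $I''=-1/I$ and $I(0)=I(1)=0$. Fix $0<\tau<1/2$ and $A,B>0$ with $\lambda=1/A+C_F/B<1$.

Let $g:\mathbb R^p\to[\tau,1-\tau]$ have gradient $a+b$, where $a$ and $b$ are continuous, $a_i$ does not depend on $x_i$, and $|a_i|,|b_i|\le\kappa_0$. We claim that, for sufficiently small $\kappa_0$ independent of $p$,

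$$I(Eg)\le E\sqrt{I(g)^2+A\|a\|_2^2+B\|b\|_2^2}. \tag{5}$$

For $p=1$, put $c=Eg$, $v=g-c$ and $e=Aa^2+Bb^2$. Here $a$ is constant, and $g(x)-ax$ has derivative $b$. Therefore

$$Ev^2\le\big(|a|+\sqrt{C_FEb^2}\big)^2\le\lambda Ee.$$

The Poincaré inequality for $v^2$ gives

$$Ev^4\le16C_F\kappa_0^2Ev^2+(Ev^2)^2\le K\kappa_0^2Ev^2.$$

Since $e\le K\kappa_0^2$, the Cauchy–Schwarz inequality yields $E(|v|^3+|v|e+e^2)\le K\kappa_0Ee$. By Taylor's formula,

$$\sqrt{I(c+v)^2+e}\ge I(c)+I'(c)v+\frac{e-v^2}{2I(c)}-K(|v|^3+|v|e+e^2).$$

The right side has expectation at least $I(c)+\{(1-\lambda)/(2I(c))-K\kappa_0\}Ee$. This proves (5) for $p=1$.

For $p>1$, let $E_p$ integrate the last coordinate, and let $a',b'$ be the first $p-1$ components of $a,b$. By Minkowski's inequality and the case $p=1$, applying $E_p$ to the square root in (5) gives at least

$$\sqrt{I(E_pg)^2+A\|E_pa'\|_2^2+B\|E_pb'\|_2^2}.$$

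The function $E_pg$, with gradient $E_pa'+E_pb'$, satisfies the same assumptions. Induction proves (5).

*Step 2: application to $\Gamma$.* Convolve $\Gamma$ with a normal density of fixed small variance in $y$, and with one of sufficiently small variance in $x$. This preserves the assumptions and changes $\Gamma$ uniformly by as little as we wish. We may therefore assume that $\Gamma$ is smooth, and that $\nabla_y\Gamma$ is $K$-Lipschitz in $y$ and $K\kappa$-Lipschitz in each $x_i$.

Put $Y(x)=\Gamma(Qx,x)$ and $g=\chi(Y)$, where $\chi$ is smooth, takes values in $[\tau,1-\tau]$, and has a compactly supported derivative. Then $\nabla g=a^*+b^*$, where

$$a^*=\chi'(Y)Q^{\mathrm T}\nabla_y\Gamma,\qquad b^*=\chi'(Y)\nabla_x\Gamma.$$

Let $q_i$ be the length of column $i$ of $Q$, so that $q_i\le\sqrt k\,\kappa$ and $\sum_iq_i^2\le k$. We have $|a_i^*|,|b_i^*|\le K\kappa$ and $|\partial_ia_i^*|\le K\kappa q_i$.

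Define $a_i$ by setting $x_i=0$ in $a_i^*$, and put $b=\nabla g-a$. Then $E\|a-a^*\|_2^2\le K\kappa^2$, and (5) applies for small $\kappa$. With $\sigma^2=A\alpha^2+B\eta^2$, it gives

$$I(E\chi(Y))\le EI(\chi(Y))+\sigma E|\chi'(Y)|+o(1). \tag{6}$$

*Step 3: the limit.* Take any sequence of such problems with $\kappa\to0$. The variables $Y(\epsilon)$ are symmetric, and the tensorized Poincaré inequality bounds their variances by $C_F(\alpha+\eta)^2$. They are thus tight. Let $\Xi$ be the distribution function of a subsequential limit. The limit satisfies (6) without the $o(1)$ term, and by continuity it does so for $\tau=0$ as well.

Let $\chi$ decrease from one to zero on $[z,z+h]$, with $|\chi'|\le(1+h)/h$. Letting $h\downarrow0$ gives $I(\Xi(z))\le\sigma\Xi'(z)$ wherever $\Xi$ is differentiable. The nondecreasing function $\Phi^{-1}\circ\Xi$ therefore has derivative at least $1/\sigma$ almost everywhere that it is finite. Since $\Xi(0)\ge1/2$, we obtain $\Xi(z)\ge\Phi(z/\sigma)$ for $z\ge0$.

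Hence $\limsup P(Y\ge s)\le\Phi(-s/\sigma)$. The infimum of $\sigma$ over admissible $A$ and $B$ is $\alpha+\eta\sqrt{C_F}$. □

**Proof of Theorem 1.** For the upper bound, fix $0<s<m$. Inequality (2) holds for small $\kappa$. If $C_F=\infty$, its right side is at most $1/2$ by symmetry. Otherwise, apply Lemma 3 to the function (1), with $k=0$, $\alpha=0$ and $\eta=1$. Then let $s\uparrow m$.

For the lower bound, fix $m<s_0<s$ and $0<c<C_F$. Take $\kappa$ so small that $P(u^{\mathrm T}\epsilon\ge s_0)<\theta$ for every unit vector with $\|u\|_\infty\le\kappa$. Let $A$ be given by Lemma 2. Choose $x^1,\dots,x^J\in A$ so that every point of $A$ is at distance less than $s-s_0$ from one of them. For each unordered pair $\{i,j\}$, including $i=j$, let $u_{ij}$ be the vector supplied by Lemma 2 for $x^i$ and $x^j$.

Use one classifier for each pair, and call the pairs containing $i$ the $i$th committee. Let $G$ follow a unanimous committee if there is one, and follow classifier $\{1,1\}$ otherwise. Any two committees share a member, so $G$ is well defined. It is nondecreasing and treats the two labels alike, so it is a voting rule.

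If $\epsilon\in A$, then for some $i$ we have $u_{ij}^{\mathrm T}\epsilon>s_0$ for every $j$. These classifiers form a committee, which is a winning set. Lemma 1, with all thresholds equal to $s_0$, now gives $\Psi(\theta,\kappa)\ge\Phi(-s/\sqrt c)$. Let $\kappa\downarrow0$, and then let $s\downarrow m$ and $c\uparrow C_F$. □

### A.2. Proof of Theorem 2

A single dense classifier gives $\Psi_w(\theta)\ge\theta$, by Lemma 1 and the central limit theorem.

For the upper bound, fix $0<s'<s<m$ and $\eta,\zeta\in(0,1)$. By (3), it suffices to prove, uniformly over weighted medians $f$ with tie-free weights, that

$$P\{f(\epsilon)\ge s\}\le\Phi\left(-\frac{s'}{1+\eta\sqrt{C_F}}\right)+3\zeta+o(1). \tag{7}$$

The theorem follows on letting $s'\uparrow m$ and $\eta,\zeta\downarrow0$.

We compare $f$ with a function that depends only weakly on the directions outside a subspace of bounded dimension. The subspace is sampled adaptively, in the spirit of Deshpande et al. (2006).

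*Step 1: the subspace.* Start with $P_0=0$. Given the orthogonal projection $P_j$, put

$$r_{tj}=u_t-P_ju_t,\qquad \mathcal T_j=\{t:\|r_{tj}\|_2>\eta\},\qquad W_j=\sum_{t\in\mathcal T_j}w_t.$$

If $W_j>0$, draw $t_{j+1}\in\mathcal T_j$ with probabilities $w_t/W_j$, independently of $\epsilon$. Let $e_{j+1}$ be its residual divided by its length. If $W_j=0$, set $e_{j+1}=0$. In both cases put $P_{j+1}=P_j+e_{j+1}e_{j+1}^{\mathrm T}$.

The sets $\mathcal T_j$ decrease. Moreover,

$$\|e_{j+1}\|_\infty\le\eta^{-1}\Big(\kappa+\sum_{i\le j}\|e_i\|_\infty\Big).$$

For any bounded number of steps, all the vectors $e_j$, $P_ju_t$ and $r_{tj}$ therefore have entries of size at most $K\kappa$. Probabilities below include the random draws.

*Step 2: the comparison function.* Stop after $k$ steps, with $k$ to be chosen. Let $Q$ have rows $e_1^{\mathrm T},\dots,e_k^{\mathrm T}$, and write $r_t=r_{tk}$. Define

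$$N(y,x,z)=\sum_{t\notin\mathcal T_k}w_t\operatorname{sgn}\{(Qu_t)^{\mathrm T}y+r_t^{\mathrm T}x-z\}+\sum_{t\in\mathcal T_k}w_t\left[2\Phi\left(\frac{(Qu_t)^{\mathrm T}y-z}{\|r_t\|_2}\right)-1\right].$$

As $z$ increases, $N$ passes from positive to negative values at a unique point $\Gamma(y,x)$. Indeed, $N$ is strictly decreasing if $\mathcal T_k$ is nonempty, and otherwise uniqueness follows from the absence of ties.

The function $\Gamma$ is odd. If every linear form in $N$ changes by at most $h$, then $\Gamma$ changes by at most $h$. Thus $\Gamma$ is 1-Lipschitz in $y$, $\eta$-Lipschitz in $x$, and $K\kappa$-Lipschitz in each $x_i$. For bounded $k$, Lemma 3, applied conditionally on the draws, gives

$$P\{\Gamma(Q\epsilon,\epsilon)\ge s'\}\le\Phi\left(-\frac{s'}{1+\eta\sqrt{C_F}}\right)+o(1). \tag{8}$$

Let $\Lambda=\sum_tw_t\mathbb I\{s'<u_t^{\mathrm T}\epsilon<s\}$, and put

$$\mathcal R=\sum_tw_t\operatorname{sgn}(u_t^{\mathrm T}\epsilon-s')-N(Q\epsilon,\epsilon,s').$$

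If $f(\epsilon)\ge s$, the first sum exceeds $2\Lambda$. If also $\Gamma(Q\epsilon,\epsilon)<s'$, then $\mathcal R>2\Lambda$. By (8), it remains to show that $P(\mathcal R>2\Lambda)\le3\zeta+o(1)$ for some bounded $k$.

*Step 3: a lower bound for $\Lambda$.* Call a draw a hit if its score $u_t^{\mathrm T}\epsilon$ lies in $(s',s)$. Condition on a sequence of $J$ draws, and suppose first that $\epsilon$ is normal.

Given the preceding scores, each score is normal with standard deviation in $[\eta,1]$. Its conditional mean has second moment at most one, and hence lies in $[-\ell,\ell]$ except with probability $\ell^{-2}$. When it does, the conditional probability of a hit is at least some $c_\ell>0$, depending only on $\ell,\eta,s,s'$. The probability $\pi_j$ of no hit in the first $j$ draws thus satisfies

$$\pi_{j-1}-\pi_j\ge c_\ell(\pi_{j-1}-\ell^{-2}).$$

It follows that $\pi_J\le\ell^{-2}+(1-c_\ell)^J$. Choose $\ell$ and then $J$ to make this at most $\zeta$. Under $F$, the normal approximation gives the bound $\zeta+o(1)$.

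Now condition instead on $\epsilon$ and the first $j$ draws. If $W_j>0$, the next draw is a hit with probability at most $\Lambda/W_j$. Put $c=\zeta/J$. The probability that, for some $j<J$, draw $j+1$ is a hit while $\Lambda<cW_j$ is then at most $Jc=\zeta$.

If $\Lambda<cW_J$, all $J$ draws were made and $\Lambda<cW_j$ for every $j<J$. Separating the cases with and without a hit gives

$$P(\Lambda<cW_J)\le2\zeta+o(1). \tag{9}$$

*Step 4: an upper bound for $\mathcal R$.* We take $k\ge J$, so that $\mathcal R=0$ when $W_J=0$. Ratios with $W_J$ in the denominator are set to zero on that event. Define

$$\Theta_j=\sum_{t,t'\in\mathcal T_j}w_tw_{t'}(r_{tj}^{\mathrm T}r_{t'j})^2.$$

If $t'$ is drawn at step $j+1$, then $|u_t^{\mathrm T}e_{j+1}|\ge|r_{tj}^{\mathrm T}r_{t'j}|$. Hence, for $j\ge J$,

$$E\Big[\sum_{t\in\mathcal T_J}w_t(u_t^{\mathrm T}e_{j+1})^2\ \Big|\ \text{first }j\text{ steps}\Big]\ge\frac{\Theta_j}{W_J}.$$

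Divide by $W_J$ and sum over $j$. Bessel's inequality gives $\sum_{j\ge J}E(\Theta_j/W_J^2)\le1$. For any positive integer $J'$, some nonrandom $k\in[J,J+J')$ therefore satisfies $E(\Theta_k/W_J^2)\le1/J'$. We use this $k$.

We have $\mathcal R=\sum_{t\in\mathcal T_k}w_t\xi_t$, where

$$\xi_t=\operatorname{sgn}(u_t^{\mathrm T}\epsilon-s')-2\Phi\left(\frac{(P_ku_t)^{\mathrm T}\epsilon-s'}{\|r_t\|_2}\right)+1.$$

Suppose that $\epsilon$ is normal, and condition on the draws and on $P_k\epsilon$. Then $\xi_t$ is a centered function of $r_t^{\mathrm T}\epsilon$ with variance at most one. Gebelein's (1941) inequality states that functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. It gives $|E\xi_t\xi_{t'}|\le\eta^{-2}|r_t^{\mathrm T}r_{t'}|$.

The product $\xi_t\xi_{t'}$ involves only four linear forms. Under $F$, the same bound therefore holds given the draws, up to a uniform $o(1)$. By the Cauchy–Schwarz inequality,

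$$E(\mathcal R^2\mid\text{draws})\le\eta^{-2}W_J\sqrt{\Theta_k}+o(1)W_J^2.$$

Jensen's inequality then gives $E(\mathcal R^2/W_J^2)\le\eta^{-2}(J')^{-1/2}+o(1)$. Choose $J'$ so that $\eta^{-2}(J')^{-1/2}\le4c^2\zeta$. Chebyshev's inequality yields

$$P(\mathcal R>2cW_J)\le\zeta+o(1).$$

Together with (9), this shows that $P(\mathcal R>2\Lambda)\le3\zeta+o(1)$. The bound $J+J'$ on $k$ depends only on $s,s',\eta,\zeta$, so (7) follows. □

### A.3. Proof of Theorem 3

(i) For $s>0$, let $F_s$ be the probability law proportional to $\phi(x-s)\,dF(x)$. Its third central moment is the third derivative of the real analytic function

$$s\mapsto\ln E\exp(s\epsilon_1-\epsilon_1^2/2).$$

If every $F_s$ were symmetric about its mean, this function would be quadratic. Then $e^{-x^2/2}dF(x)$ would be proportional to a nondegenerate normal law, and $F$ would be normal. We can therefore fix $s>0$ such that $F_s$ is not symmetric about its mean $c$.

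Let $W+c$ have law $F_s$, and let $Z$ be an independent standard normal variable. Put $d(z)=P(W>z)-P(W<-z)$. For $b>0$,

$$E\operatorname{med}(0,W,bZ)=\int_0^\infty d(z)\Phi(-z/b)\,dz. \tag{10}$$

If (10) vanished for all $b$, differentiation in $1/b$ would give $\int_0^\infty z\,d(z)e^{-z^2/(2b^2)}dz=0$ for all $b$. Uniqueness of Laplace transforms would force $d=0$ almost everywhere, contrary to asymmetry. Fix $b$ for which (10) is nonzero.

Let $Y$ and $Z$ be independent standard normal variables, independent of $\epsilon_1\sim F$. For any square-integrable function $U$ of $(\epsilon_1,Z)$,

$$P(Y+\epsilon_1+\eta U>s)=\theta_0+\eta E[\phi(\epsilon_1-s)U]+O(\eta^2), \tag{11}$$

where $\theta_0=P(Y+\epsilon_1>s)<1/2$.

Consider the three events obtained from $U_1=0$, $U_2=\epsilon_1-c$ and $U_3=bZ$. For each of them the linear term in (11) vanishes. The event that at least two occur corresponds to $U=\operatorname{med}(U_1,U_2,U_3)$, for either sign of $\eta$. Its linear term is nonzero by the choice of $b$. For small $\eta$ of the appropriate sign, this event is strictly more probable than each of the three, and all three have probability below $1/2$.

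Replace $Y$ and $Z$ by normalized sums over two large disjoint blocks of further coordinates of $\epsilon$. The strict inequalities persist by the central limit theorem. The three events are now half-spaces with thresholds $s$, $s+\eta c$ and $s$, which are positive for small $\eta$. Lemma 1 completes the proof.

(ii) Let $q$ be odd. For $t=1,\dots,q$, consider the half-space

$$\sum_{i=1}^q\epsilon_i+2q\epsilon_t>2q.$$

Its boundary has probability zero. It contains $\epsilon$ exactly when $\sum_i\epsilon_i>0$ and $\epsilon_t=1$, so its probability tends to $1/4$ as $q\to\infty$. A majority of these half-spaces contains $\epsilon$ exactly when $\sum_i\epsilon_i>0$, which has probability $1/2$. The result follows from Lemma 1. □
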